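# Limits of Single-Parameter Equations for Exact Bregman Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Goemans and Jaillet compute exact Bregman projections over submodular base polytopes, under any separable mirror map, given a solver for non-linear equations in one parameter. We determine the polytopes to which this guarantee extends. Our model covers algorithms that treat the mirror map as a black box, use semialgebraic operations and uniquely solvable equations, and take a number of steps bounded in terms of the polytope $P\subseteq\mathbb R^E$. Single-parameter equations, solved one after another, suffice if and only if the matroid of every face has pathwidth at most one. In general, the number of unknowns needed at once, in nested or simultaneous equations, lies between the largest such pathwidth and $\lceil\log_2|E|\rceil$ times it. It is exactly $m$ for the $m\times m$ Birkhoff polytope ($m\ge3$), and $\Theta(|E|)$ for the paths of some acyclic digraphs. Independently of this model, we show that a rational polytope in the nonnegative orthant with a positive point has rational KL-projections of all positive rational points if and only if it is a generalized polymatroid.

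## 1 Introduction

Each step of mirror descent over a polytope $P\subseteq\mathbb R^E$ ends by minimizing a Bregman divergence $D_\omega(x,y)=\omega(x)-\omega(y)-\nabla\omega(y)^T(x-y)$ over $x\in P$. For a separable mirror map $\omega$, the objective has the form $h(x)=\sum_{e\in E}h_e(x_e)$. Approximate minimizers are available in wide generality [11]. An exact minimizer, however, requires solving some non-linear equation, even when $P$ is a simplex. We ask how complicated these equations must be.

Over submodular base polytopes they can be very simple. Building on Fujishige's monotone algorithm [4], Gupta, Goemans and Jaillet [8] gave the INC-FIX algorithm, which is exact whenever one can solve

$$\sum_{e\in M}(h_e')^{-1}(t+\beta_e)=\gamma \tag{1}$$

for the single parameter $t$. The decomposition algorithm of [7] needs the same primitive. The authors of [8] suggest that their ideas may carry over to other polyhedra on which linear optimization is well understood.

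Later work has improved the running times for cardinality-based functions [16, 17] and for the underlying line searches and submodular minimizations [9, 3]. For network flows, Végh [23] obtains exact solutions under oracle assumptions that include solving optimality systems in many unknowns. On the negative side, Hochbaum [10] ruled out strongly polynomial algorithms for non-linear allocation in comparison and algebraic-tree models. That obstruction disappears once a solver for (1) is granted. We know of no earlier lower bound that survives the addition of an equation solver.

We prove such a bound. The *depth* of an algorithm is the largest number of unknowns for which it is solving at one time. A system in $k$ unknowns has depth $k$, as do $k$ nested single-parameter equations. Any number of equations (1) solved in succession has depth one. We show that the least depth of an exact black-box algorithm is governed by the pathwidth of the matroids of the faces of $P$. The characterization is exact at depth one and tight up to a logarithmic factor in general. We also give an exact formula when nesting is forbidden, and show that equations of the particular form (1) suffice precisely for generalized polymatroids. As Table 1 shows, easy linear optimization does not imply small depth.

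Table 1: Polytopes and the least depth of an exact algorithm for all separable objectives.

| **Polytope** | **Depth** |
|---|---|
| Base polytopes, and all polytopes whose edge directions have at most two nonzero entries | at most $1$ |
| Simplex cut by $r-1$ generic equations through an interior point, $\lvert E\rvert\ge 2r$ | $r$ |
| Doubly stochastic $m\times m$ matrices, $m\ge3$ | $m$ |
| $s$–$t$ paths in a suitable acyclic digraph of degree three | $\Theta(\lvert E\rvert)$ |

These lower bounds concern algorithms that work for every mirror map, as INC-FIX does. For the KL-divergence alone we prove a separate converse, which needs no model of computation: among rational polytopes with a positive point, only generalized polymatroids always give rational projections. The closest earlier results concern the algebraic degree of entropic projections for generic data [21] and of Sinkhorn limits [18]. Convex programs with rational solutions are studied in [22].

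Our lower bound compares a transcendence degree with a number of function evaluations. This device comes from Hrushovski's predimension [12] and the theory of generic functions [25, 14]. Our upper bound without nesting is an instance of the classical tearing method [20].

## 2 Convex Minimization beyond Base Polytopes

Let $n=|E|$. Except in Theorem 2.5, an *objective* is a function $h=\sum_e h_e$ with each $h_e:\mathbb R\to\mathbb R$ differentiable and strongly convex. Thus $h_e'$ is an increasing homeomorphism of $\mathbb R$. We write $\chi_e$ for a unit vector. A polytope is a *generalized polymatroid* if every edge is parallel to some $\chi_e$ or $\chi_e-\chi_{e'}$. Equivalently, it arises from the base polytope of a submodular function by deleting one coordinate [5].

**Programs** A *program* is a finite list of lines over real variables, each variable being defined once. It has three kinds of instruction.

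- An *assignment* applies a semialgebraic function, with arbitrary real coefficients, to earlier variables.
- A *probe* of an element $e$ produces a triple $(u,h_e(u),h_e'(u))$. Either the point $u$ or the slope $h_e'(u)$ is taken from an earlier variable.
- A *block* opens with a line that introduces one or more unknowns. It continues with a body, which is itself a program, and closes with a condition $z=0$ on a variable $z$, the *residual*. Execution continues with the values that the body takes at the root.

For every objective, each block must have exactly one root, whatever values the unknowns of the enclosing blocks take. A program *solves* $P$ if it outputs $\arg\min_{x\in P}h(x)$ for every objective. Its *depth* is the largest total number of unknowns in blocks that are open at the same line. Let $\operatorname{depth}(P)$ be the least depth of a program that solves $P$.

A program may depend on $P$ arbitrarily. Linear optimization, line search and Euclidean projection over $P$ are all assignments. Branches are simulated by running every alternative and selecting one, with a trivial residual for the blocks not taken. Hence any algorithm built from these instructions, with a number of steps bounded in terms of $P$, unrolls to a program of the same depth.

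**The matroid of a face** Let $F$ be a nonempty face of $P$, possibly $P$ itself, and let $L$ be the linear space parallel to $\operatorname{aff}F$. Write $L[S]$ for the vectors of $L$ supported on $S\subseteq E$, and put

$$\kappa(S)=\dim L-\dim L[S]-\dim L[E\setminus S].$$

The *matroid of $F$* is the column matroid of any matrix with kernel $L$. If its rank function is $\operatorname{rk}$, then $\kappa(S)=\operatorname{rk}(S)+\operatorname{rk}(E\setminus S)-\operatorname{rk}(E)$ is its connectivity function. The sets with $\kappa=0$ are the unions of its connected components $C$. Moreover, $L=\bigoplus_C L[C]$ and $\kappa(S)=\sum_C\kappa(S\cap C)$.

The *width* of an ordering of $E$ is the maximum of $\kappa$ over its prefixes, and the *pathwidth* is the least width of an ordering [13]. Let $\operatorname{pw}(P)$ be the largest pathwidth of a face.

**Key idea of the lower bound:** Run a program on a generic objective, and let $S$ be the set of elements that have so far been probed exactly at their optimal coordinate. The remaining elements can move the optimum on $S$ in $\kappa(S)$ independent directions. They can do so without changing the answer to any earlier probe, so only the unknowns that are still open can follow this motion. The order in which elements enter $S$ therefore has width at most the depth.

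**Theorem 2.1.** *For every polytope $P\subseteq\mathbb R^E$,*

$$\operatorname{pw}(P)\le\operatorname{depth}(P)\le\operatorname{pw}(P)\lceil\log_2 n\rceil .$$

*The upper bound uses only nested, strictly monotone equations in one unknown.*

We do not know whether the logarithmic factor is necessary. Our upper bounds enumerate faces, so they make no claim about running time.

**Equations without nesting** In an ordering of a component, call an element a *rise* if adding it increases $\kappa$, and a *fall* if adding it decreases $\kappa$. Each change has size one, so there are equally many rises and falls. Let $\tau(C)$ be the least number of rises in an ordering of $C$. Let $\tau(P)$ be the maximum of $\tau(C)$ over all components of all faces.

**Theorem 2.2.** *The least depth of a program that solves $P$ without nested blocks is exactly $\tau(P)$. Furthermore, $\operatorname{depth}(P)\le1$ if and only if $\operatorname{pw}(P)\le1$, and in that case every residual can be chosen continuous and strictly monotone.*

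Thus, whenever single-parameter equations suffice, they can be chosen so that binary search applies to them, as it does to (1). By [13], the matroids of pathwidth at most one are those with no minor $U_{2,4}$, $M(K_4)$, $M(K_{2,3})$ or $M^*(K_{2,3})$.

The resulting class is larger than that of base polytopes. For example, suppose that all edge directions have at most two nonzero entries, as for the polybasic polyhedra of [6]. Each $L$ is then spanned by such vectors. On each connected piece of the graph formed by their supports, $L^\perp$ has dimension at most one, so $\operatorname{pw}(P)\le1$.

This gain requires equations other than (1). Call a block *of type (1)* if it has one unknown $t$, has no inner block, and each of its probes prescribes a slope $t+\beta$ with $\beta$ computed before the block.

**Theorem 2.3.** *A polytope is solved by a program whose blocks are all of type (1) if and only if it is a generalized polymatroid.*

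**Permutations and paths** The bounds can be evaluated for decision sets used in online learning.

**Corollary 2.4.**

*(a) Let $P=\{x\ge0:Ax=b\}$ be a polytope with a positive point, where $A$ has $r$ rows, every $r$ columns are independent, and $n\ge2r$. Then $\operatorname{depth}(P)=r$.*

*(b) For $m\ge3$, the polytope of doubly stochastic $m\times m$ matrices has depth $m$.*

*(c) There are arbitrarily large acyclic digraphs of degree three whose $s$–$t$ path polytopes have depth $\Theta(|E|)$.*

*The lower bounds in (b) and (c) hold even for programs that need only compute Bregman projections under uniformly separable mirror maps $\omega(x)=\sum_e w(x_e)$.*

Hence the permutahedron on $m\ge3$ elements needs one parameter, while the same permutations written as matrices need $m$. In (c), linear optimization takes linear time, yet a constant fraction of the $|E|$ unknowns of the full optimality system is unavoidable.

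**Projections under KL-divergence** For a positive vector $y$, let $\Pi(y)$ minimize $\sum_e\big(x_e\log(x_e/y_e)-x_e\big)$ over $P$.

**Theorem 2.5.** *Let $P\subseteq\mathbb R_+^E$ be a rational polytope containing a positive point. Then $\Pi(y)$ is rational for every positive rational $y$ if and only if $P$ is a generalized polymatroid.*

On any other such polytope, no algorithm using rational arithmetic computes all KL-projections exactly, however long it runs. This remains true if it may also compute KL-projections onto rational base polytopes.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combinatorics*, 1988.

[3] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. *arXiv:2610.25403*, 2026.

[4] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. of OR*, 1980.

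[5] S. Fujishige. *Submodular Functions and Optimization*. Second edition, Elsevier, 2005.

[6] S. Fujishige, K. Makino, T. Takabatake, and K. Kashiwabara. Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. *Discrete Mathematics*, 2004.

[7] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *EJOR*, 1991.

[8] S. Gupta, M. Goemans, and P. Jaillet. Bregman projections over submodular base polytopes. *NIPS Workshop on Optimization for Machine Learning*, 2016. See also *arXiv:1603.00522*.

[9] S. Gupta and A. Zhu. Faster parametric submodular function minimization by exploiting duality. *arXiv:2603.08672*, 2026.

[10] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. of OR*, 1994.

[11] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *JACM*, 1990.

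[12] E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 1993.

[13] N. Kashyap. Matroid pathwidth and code trellis complexity. *SIAM J. Discrete Mathematics*, 2008.

[14] P. Koiran. The limit theory of generic polynomials. *Logic Colloquium '01*, 2005.

[15] A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. *Theory of Graphs*, 1967.

[16] C. H. Lim and S. J. Wright. Efficient Bregman projections onto the permutahedron and related polytopes. *AISTATS*, 2016.

[17] J. Moondra, H. Mortagy, and S. Gupta. Reusing combinatorial structure: faster iterative projections over submodular base polytopes. *NeurIPS*, 2021.

[18] E. Rowland and J. Wu. The entries of the Sinkhorn limit of an $m\times n$ matrix. *arXiv:2409.02789*, 2024.

[19] J.-P. Serre. *Topics in Galois Theory*, Chapter 3. Jones and Bartlett, 1992.

[20] D. V. Steward. Partitioning and tearing systems of equations. *SIAM J. Numerical Analysis*, 1965.

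[21] B. Sturmfels, S. Telen, F.-X. Vialard, and M. von Renesse. Toric geometry of entropic regularization. *J. Symbolic Computation*, 2024.

[22] V. V. Vazirani. The notion of a rational convex program, and an algorithm for the Arrow–Debreu Nash bargaining game. *JACM*, 2012.

[23] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Computing*, 2016.

[24] N. C. Wormald. The asymptotic connectivity of labelled regular graphs. *J. Combinatorial Theory B*, 1981.

[25] B. Zilber. A theory of a generic function with derivations. *Logic and Algebra*, AMS, 2002.

## A Convex Minimization beyond Base Polytopes

**Optimality on a face:** For a face $F$, put $\mathcal K=\operatorname{aff}F\times L^\perp$. A point $x$ minimizes $h$ on $\operatorname{aff}F$ if and only if $(x,\nabla h(x))\in\mathcal K$. Let $T=E\setminus S$. Fixing the coordinates $(x_e,\lambda_e)_{e\in S}$ of a point $(x,\lambda)\in\mathcal K$ leaves an affine space, which we call its *fiber over $S$*. The fiber is parallel to $L[T]\times L^\perp[T]$. Since $\dim L^\perp[T]=|T|-\dim L+\dim L[S]$, its dimension is

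$$|T|-\kappa(S). \tag{2}$$

Consequently, $1+\kappa(S\cup\{e\})-\kappa(S)$ counts how many of $x_e,\lambda_e$ are nonconstant on the fiber. At a rise both are free. At a fall both are affine functions of the earlier coordinates. Otherwise exactly one is free.

**The hard objective:** Fix a program that solves $P$, and a face $F$. Append a probe of each $h_e$ at the output coordinate $x_e$, and let $q$ be the resulting number of probes. Choose $\bar x$ in the relative interior of $F$ and $\nu$ in the relative interior of its outer normal cone. Put $\theta=\bar x+\nu$. For $c\in\mathbb R^D$, where $D=2qn$, define

$$h^c_e(u)=\tfrac12u^2-\theta_eu+(1+u^2)^{-q}\sum_{j=0}^{2q-1}c_{e,j}u^j .$$

The perturbations have bounded second derivatives, so $h^c$ is strongly convex for small $c$. Its minimizer on $\operatorname{aff}F$, and the gradient there, depend continuously on $c$. At $c=0$ they are $\bar x$ and $-\nu$. The normal cone spans $L^\perp$, so there is an open ball $B$ about $0$, of rational radius, on which this point also minimizes $h^c$ over $P$.

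By Hermite interpolation, prescribing $h_e^c$ and $(h_e^c)'$ at up to $q$ distinct pairs $(e,u)$ imposes independent linear equations on $c$. Their coefficients are rational functions of the prescribed data and of $\theta$.

Let $K\subset\mathbb R$ be a finitely generated field over which the program, $\theta$ and $\mathcal K$ are defined. Write $\operatorname{td}$ for transcendence degree over $K$. We use two standard facts [1]:

- A point of a semialgebraic set $Z$ defined over $K$ has transcendence degree at most $\dim Z$.
- If all fibers of a semialgebraic surjection $Z\to Z'$ have dimension $j$, then $\dim Z=\dim Z'+j$.

Choose $c^*\in B$ with coordinates algebraically independent over $K$. Let $x^*$ minimize $h^{c^*}$ over $P$, and let $\lambda^*$ be the gradient there. Run the program on this objective, and give every variable its final value, with all blocks at their roots. After line $i$, let

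- $X_i$ be the tuple of variables defined so far;
- $k_i$ be the number of unknowns in open blocks;
- $N_i$ be the number of distinct pairs $(e,u)$ probed so far;
- $S_i$ be the set of $e$ for which $(e,x_e^*)$ is among these pairs.

Put $\delta_i=\operatorname{td}(X_i)-2N_i$.

**Lemma A.1.** *For every line $i$, $\delta_i\le k_i$.*

*Proof.* Let $Z$ be the set of pairs $(c,X)$ with $c\in B$ such that $X$ satisfies the first $i$ lines for $h^c$ and probes exactly $N_i$ distinct pairs. Here blocks that have closed must have residual zero, and the unknowns of open blocks are free. The set $Z$ is semialgebraic over $K$.

Each closed block has a unique root. By induction on nesting, its variables are determined by $c$ and the variables before it. Hence $X$ is determined by $c$ and the $k_i$ open unknowns, and $\dim Z\le D+k_i$.

Let $Z'$ be the projection of $Z$ to the $X$-coordinates. Only probes involve $c$. The fiber over $X\in Z'$ is therefore a nonempty intersection of $B$ with an affine space of codimension $2N_i$. It follows that $\dim Z'\le2N_i+k_i$. Finally, $X_i\in Z'$. ∎

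**Lemma A.2.** *For every line $i$, $\kappa(S_i)\le\delta_i$.*

*Proof.* Put $T=E\setminus S_i$ and $K'=K(X_i,x^*,\lambda^*)$. The $S_i$-coordinates of $(x^*,\lambda^*)$ occur in $X_i$, so its fiber over $S_i$ is defined over $K(X_i)$. By (2),

$$\operatorname{td}(K')\le\operatorname{td}(X_i)+|T|-\kappa(S_i).$$

The vector $c^*$ satisfies $2N_i+|T|$ linear equations over $K'$: two for each probed pair, and $(h_e^{c^*})'(x_e^*)=\lambda_e^*$ for each $e\in T$. They are independent. Indeed, the pairs involved are distinct, and there are at most $q$ of them because each is probed somewhere in the run. Thus $D=\operatorname{td}(c^*)\le\operatorname{td}(K')+D-2N_i-|T|$, that is,

$$\operatorname{td}(K')\ge2N_i+|T|. \tag{3}$$

Combining the two bounds proves the lemma. ∎

**Lower bound in Theorem 2.1:** The set $S_i$ grows from $\emptyset$ to $E$, by at most one element per line. By the two lemmas, the resulting ordering has width at most $\max_i k_i$. The face $F$ was arbitrary. ∎

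**Lower bound in Theorem 2.2:** Suppose the program has depth $k$ and no nesting. Let $C$ be a component with $|C|\ge2$. Whenever no block is open, $\kappa(S_i)=0$, so $S_i$ contains all of $C$ or none of it. Hence all elements of $C$ enter during a single block.

Just after that block opens, $\delta_i\le k$. An assignment does not change $\delta_i$, since its value is algebraic over $K$ and the earlier variables. A repeated probe changes nothing. A new probe increases $2N_i$ by two and $\operatorname{td}(X_i)$ by at most two. So $\delta_i$ never increases inside the block.

When a fall $e$ enters, both $x_e^*$ and $\lambda_e^*$ already lie in $K(X_{i-1})$. Only the function value can add to the transcendence degree, so $\delta_i$ decreases. Since $\delta_i\ge0$ by Lemma A.2, there are at most $k$ falls in $C$. Hence $\tau(C)\le k$. ∎

**Necessity in Theorem 2.3:** Let $F$ be an edge with direction $d$, and suppose its support $C$ has at least two elements. Then $C$ is a component, so it enters during one block. Let $i$ be the line just before this block. We have $\delta_i=\kappa(S_i)=0$ and $C\subseteq T=E\setminus S_i$.

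By (3), the point $(x^*,\lambda^*)$ has transcendence degree $|T|$ over $K(X_i)$. By (2), it therefore lies in no proper affine subspace of its fiber that is defined over $K(X_i)$. The block has type (1), so $\lambda_e^*-\lambda_{e'}^*\in K(X_i)$ for all $e,e'\in C$. Each such difference must then be constant on the fiber. Hence every vector of $\mathbb R^C$ orthogonal to $d$ has equal coordinates. This forces $|C|=2$, with $d$ parallel to $\chi_e-\chi_{e'}$. ∎

**Uniformly separable mirror maps:** The lower bounds that a face $F$ gives in Theorems 2.1 and 2.2 also hold for programs that receive $y$ and probe a single function $w$, provided $F$ has a point with pairwise distinct coordinates.

To see this, choose $\bar x$ with distinct coordinates. Start the program by computing $y_e=(w')^{-1}(\theta_e)$, so that it minimizes $\sum_e\big(w(x_e)-\theta_ex_e\big)$. Use the family

$$w^c(u)=\tfrac12u^2+(1+u^2)^{-q}\sum_{j<2q}c_ju^j,\qquad D=2q,$$

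and shrink $B$ so that $x^*$ has distinct coordinates. Let $N_i$ count distinct probed points, and let $S_i$ consist of those $e$ for which $x_e^*$ has been probed. Distinctness ensures that the equations used in (3) are independent and that $S_i$ grows by at most one element per line. The proofs are otherwise unchanged.

**Technical details for the upper bounds:** It suffices to minimize $h$ on the affine hull of each face, one face after another. The minimizer over $P$ is among these candidates. It is selected by testing $x\in P$ and $\nabla h(x)^T(v-x)\ge0$ for all vertices $v$.

Call a function *regular* if it is differentiable, strictly convex and coercive. Minimizing a regular function over some of its variables leaves a regular function. The gradient of the latter is the corresponding part of the original gradient at the minimizer.

**Lemma A.3.** *If a program of depth $k$ computes the gradient of a regular function $\phi:\mathbb R^j\to\mathbb R$, then a program of depth at most $k+j$ computes its minimizer. Each added block has one unknown and a strictly increasing residual.*

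*Proof.* The innermost block solves $\partial_j\phi=0$ for $t_j$. This computes the gradient of the regular function $\min_{t_j}\phi$. Apply induction on $j$. ∎

**Upper bound in Theorem 2.1:** We minimize over $a+L$, where $a$ may be variable, by induction on $n$. For $n=1$ the answer is $a$ or $(h_e')^{-1}(0)$.

For $n>1$, take an ordering of width $p\le\operatorname{pw}(P)$. Split it into a prefix $S$ and a suffix $T$, each of size at most $\lceil n/2\rceil$. Write

$$L=L[S]\oplus L[T]\oplus\operatorname{span}(d_1,\dots,d_j),\qquad j=\kappa(S)\le p.$$

Let $x(t)$ minimize $h$ over $a+\sum_it_id_i+L[S]+L[T]$. This consists of two independent problems, on $S$ and on $T$, which we solve in succession.

Both inherit orderings of width at most $p$. Indeed, for any $R\subseteq E$, the space $L[S]/(L[S\cap R]+L[S\setminus R])$ injects into $L/(L[R]+L[E\setminus R])$, and the same holds for $T$. The function $\phi(t)=h(x(t))$ is regular, with $\partial_i\phi=d_i^T\nabla h(x(t))$. By Lemma A.3, each halving adds at most $p$ to the depth. ∎

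**Upper bound in Theorem 2.2:** The problem on $\operatorname{aff}F$ separates over components, and singletons need no block. So we may assume that $E$ is a single component $C$. Take an ordering with $\tau(C)$ rises, and open a block with one unknown for each rise.

Process the elements in order. At a rise, set $x_e$ to its unknown and probe to obtain $\lambda_e=h_e'(x_e)$. At any other element, one of $x_e,\lambda_e$ is an affine function of the earlier coordinates on $\mathcal K$. Compute it by a fixed such formula, and obtain the other by a probe. Let the residual be the squared distance from $(x,\lambda)$ to $\mathcal K$. The coordinates of the minimizer give a root. Every root yields the minimizer, so the root is unique.

Depth at most one implies $\operatorname{pw}(P)\le1$ by Theorem 2.1. Conversely, suppose $\operatorname{pw}(P)\le1$. Since $\kappa\ge1$ on nonempty proper subsets of a component, each nonsingleton component has an ordering whose only rise is its first element and whose only fall is its last element $e$. Thus $\tau(P)\le1$.

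It remains to make the residual monotone. No fall occurs before $e$, so the coordinates computed before $e$ extend to a unique point $(\hat x(t),\hat\lambda(t))\in\mathcal K$. Use the residual $\rho(t)=h_e'(\hat x_e(t))-\hat\lambda_e(t)$, which has the same root. If $\rho(t)=\rho(t')$, then

$$\nabla h(\hat x(t))-\nabla h(\hat x(t'))=\hat\lambda(t)-\hat\lambda(t')\in L^\perp .$$

This vector is orthogonal to $\hat x(t)-\hat x(t')\in L$. Strict convexity gives $\hat x(t)=\hat x(t')$, and so $t=t'$. Hence $\rho$ is continuous and injective, and therefore strictly monotone. ∎

**Sufficiency in Theorem 2.3:** The edges of a face span $L$. For a generalized polymatroid, $L^\perp$ is therefore spanned by the characteristic vectors of disjoint sets $M_j$. The affine hull is given by equations $\sum_{e\in M_j}x_e=\gamma_j$. On each $M_j$, solve (1) with $\beta=0$. On the remaining elements, set $x_e=(h_e')^{-1}(0)$. ∎

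**Proof of Corollary 2.4:** For the upper bounds in (a) and (b), delete the coordinates that vanish on the face, and describe its affine hull by independent constraints $A'x=b'$. The dual function

$$\psi(\mu)=\sum_eh_e^*\big((A'^T\mu)_e\big)-b'^T\mu$$

is regular, because each conjugate $h_e^*$ is differentiable, strictly convex and superlinear. Probes compute its gradient, and its minimizer gives $x_e=(h_e')^{-1}((A'^T\mu)_e)$.

(a) There are at most $r$ multipliers, so Lemma A.3 gives depth at most $r$. For $F=P$, every set of size $r$ has $\kappa=r$.

(b) Drop one row constraint in each component of the support graph of the face. At most $m-1$ row multipliers remain. When they are fixed, each column multiplier is found by its own equation (1). Lemma A.3 gives depth at most $m$.

For $F=P$, the matroid is the graphic matroid of $K_{m,m}$, which has rank $2m-1$. Given an ordering, let $S$ be the first prefix that contains all edges at some vertex, say a column. Let $u$ be the number of columns that $S$ does not touch. Then $\operatorname{rk}(S)=2m-1-u$. There are two cases.

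- Suppose $u\ge1$. The complement of $S$ connects all the other $2m-1$ vertices, so $\kappa(S)=2m-2-u$. This is at least $m$ unless $u=m-1$. In that case the next prefix leaves $m-2\ge1$ columns untouched, and the same calculation gives $\kappa=m$.
- Suppose $u=0$. The preceding prefix $S'$ has rank at least $2m-2$. Its complement touches all $2m$ vertices, so it has rank at least $m$. If that rank exceeds $m$, then $\kappa(S')\ge m$. Otherwise the complement is a perfect matching. Then $S'$ is connected and spanning, since $m\ge3$, and $\kappa(S')=m$.

For $m\ge3$, any two entries differ on some permutation matrix. Hence $P$ has a point with distinct coordinates, and the lower bound also holds for uniformly separable mirror maps.

(c) There are arbitrarily large 3-connected simple cubic graphs $(V,E)$ with edge expansion at least a constant $\alpha>0$ [2, 24]. Orient one by an $st$-numbering [15], so that it is acyclic and every edge lies on an $s$–$t$ path. For $F=P$, the space $L$ is the cycle space. Any two edges are distinguished by a cycle, so $P$ has a point with distinct coordinates.

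Let $S$ contain $\lfloor|E|/2\rfloor$ edges. Call a vertex *mixed* if it meets both $S$ and $E\setminus S$, and let $b$ be the number of mixed vertices. Let $c$ be the total number of connected pieces of the two edge sets, ignoring isolated vertices. Then $\kappa(S)=b+1-c$.

A piece with one edge has two mixed vertices. By 3-connectivity, every larger piece has at least three. Each mixed vertex lies in two pieces, at least one of which has more than one edge. Thus $c\le b(\frac12+\frac13)$, and $\kappa(S)\ge b/6$.

The vertices that meet only $S$, and those that meet only its complement, form two sets of size at least $|V|/2-1-b$. No edge joins these sets, so expansion gives $3b\ge\alpha(|V|/2-1-b)$. Hence $\kappa(S)=\Omega(|E|)$. The upper bound $|E|$ follows by applying Lemma A.3 to $h$ on each affine hull. ∎

**Proof of Theorem 2.5:** The projection $x=\Pi(y)$ is positive. It is characterized by $\log(y/x)$, taken coordinatewise, lying in the outer normal cone at $x$. If $P$ is a generalized polymatroid, take the sets $M_j$ and the rational values $\gamma_j$ of the smallest face containing $x$, as above. Then $x_e=\gamma_jy_e/\sum_{e'\in M_j}y_{e'}$ on $M_j$, and $x_e=y_e$ elsewhere. These numbers are rational.

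Conversely, suppose that positive rational points have rational projections. Let $F$ be an edge with primitive integer direction $d$ and midpoint $a$. Let $U$ be the support of $a$, which contains that of $d$. Let $P_U$ be the face of $P$ on which the coordinates outside $U$ vanish, viewed in $\mathbb R^U$.

*Projecting onto the edge.* Choose $\nu$ in the relative interior of the normal cone of $P_U$ at $F$. By continuity, all points near $(a_e\exp\nu_e)_{e\in U}$ have their projection onto $P_U$ in the relative interior of $F$. Fix a rational $\bar y$ in this open set, and an integer vector $g\in\mathbb Z^U$ with $g^Td=1$. Define

$$y_e(\sigma,\eta)=\bar y_e\sigma^{g_e}\quad(e\in U),\qquad y_e(\sigma,\eta)=\eta\quad(e\notin U).$$

For $\sigma$ near $1$, the projection of the $U$-part onto $P_U$ is $a+s(\sigma)d$, where

$$R(s(\sigma))=\sigma\prod_{e\in U}\bar y_e^{\,d_e},\qquad R(s)=\prod_{e\in U}(a_e+sd_e)^{d_e}. \tag{4}$$

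The parameter $\eta$ enters the objective only through the penalty $\log(1/\eta)\sum_{e\notin U}x_e$. By compactness, $\Pi(y(\sigma,\eta))\to a+s(\sigma)d$ as $\eta\downarrow0$.

*Rationality of $s$.* Normal cones are defined by integer inequalities, which become monomial inequalities in $y/x$. Hence $\Pi$ is semialgebraic over $\mathbb Q$. By cylindrical decomposition [1], the map $\Pi(y(\sigma,\eta))$ is analytic on a connected open region

$$\Omega=\{\sigma\in J,\ 0<\eta<\eta_0(\sigma)\},$$

where $J$ is an interval near $1$. Each coordinate $z$ therefore satisfies, throughout $\Omega$, an irreducible polynomial equation $Q(\sigma,\eta,z)=0$ over $\mathbb Q$.

By Hilbert's irreducibility theorem [19], the rational pairs $(\sigma,\eta)$ at which $Q$ stays irreducible, with the same degree in $z$, are dense in $\mathbb R^2$. Since $z$ is rational at every rational point of $\Omega$, this degree is one. Thus $z$ is a rational function of $(\sigma,\eta)$. Letting $\eta\downarrow0$ shows that $s(\sigma)$ agrees with a rational function at all but finitely many points of $J$.

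*The degree of $R$.* Degrees of rational functions multiply under composition, so (4) gives $\deg R=1$. The zeros $-a_e/d_e$ of $R$, for $d_e>0$, are negative. Its poles, for $d_e<0$, are positive. Nothing cancels, and so

$$1=\deg R=\max\Big\{\sum_{d_e>0}d_e,\ \sum_{d_e<0}|d_e|\Big\}.$$

Hence $d$ is $\pm\chi_e$ or $\chi_e-\chi_{e'}$. The edge was arbitrary, so $P$ is a generalized polymatroid. ∎
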